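# The Price of a Fixed Budget in Linear Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit, the static oracle is the best non-adaptive design for a given instance. Fixed-confidence algorithms match it asymptotically on every instance. Fixed-budget algorithms cannot, and we call the smallest factor by which their error exponent must fall short the *price* of the arm set. For $d$ unrelated Gaussian arms the price is of order $\log d$. For general arm sets in $\mathbb R^d$, no stronger or arm-set-dependent lower bound was known. We show that the worst-case price lies between $d-1$ and $d$, already with $2d-1$ arms. We then determine the price of every arm set, including its leading constant: it equals $D+O(1+\sqrt{D\log(D+2)})$, where $D$ is the value of a covering program. Finally, for $K$ arms whose features have $\beta$ bits of precision, the worst-case price is of order $\log d+\min\{d,K-d,\beta\}$. The lower bound $D$ extends to generalized linear bandits.

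**Keywords:** Best-Arm Identification, Linear Bandits, Optimal Experimental Design

## 1. Introduction

In a linear bandit each arm is a known vector $x\in\mathbb R^d$, and pulling it returns a noisy observation of $\langle x,\theta\rangle$ for an unknown $\theta$. Best-arm identification (BAI) asks for the arm with the largest mean. Because the arms share a parameter, pulling a poor arm can be the best way to compare two good ones. The task is studied at *fixed confidence*, where the error probability is prescribed, and at *fixed budget*, where the number of pulls is prescribed.

The asymptotic theory at fixed confidence is complete. An experimental design problem gives a lower bound on each instance, and one algorithm attains it on all instances (Soare et al. 2014, Fiez et al. 2019, Jedra and Proutiere 2020).

Much less is known at fixed budget. Maynard-Zhang et al. (2026, Section 7) observe that the only available lower bound comes from a reduction to unrelated arms, and they ask for a theory that depends on the arm set. Balagopalan et al. (2026) raise the question of whether structure can turn the logarithmic gap between the two formulations into a polynomial one. This paper gives matching upper and lower bounds for every arm set, and shows that the gap in error exponents can be linear in the dimension.

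### 1.1. The Fixed-Budget Setting

Let $p_{\theta,T}$ be the error probability of an algorithm $\mathcal A$ with budget $T$. Its error exponent is
$$E(\mathcal A,\theta):=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\theta,T}}.$$
Let $\Gamma^*(\theta)$ be the exponent of least squares under the best fixed sampling proportions for $\theta$. The price of the arm set is
$$P:=\inf_{\mathcal A}\ \sup_\theta\ \frac{\Gamma^*(\theta)}{E(\mathcal A,\theta)}.$$
This is the minimax difficulty ratio of Degenne (2023). With Gaussian noise, the optimal expected sample size at confidence $1-\delta$ is asymptotically $\log(1/\delta)/\Gamma^*(\theta)$. So $P$ is also the factor in sample size that is lost by fixing the budget in advance.

### 1.2. Relation to Experimental Design

The classical non-adaptive choice is the G-optimal design of Kiefer and Wolfowitz (1960). It loses at most a factor $d$ against the oracle. For unrelated arms, adaptive elimination reduces this loss to $O(\log d)$, and one might expect the same for all arm sets. We exhibit arm sets on which adaptivity cannot reduce it below $d-1-\epsilon$.

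### 1.3. Prior Work

For $d$ unrelated arms, Successive Rejects loses a factor $O(\log d)$ (Audibert et al. 2010), and this order is necessary (Carpentier and Locatelli 2016, Degenne 2023). Goldberger (2026) proves $P>1+\frac18\log d$ for all $d\ge3$. That proof spreads the means of one baseline instance over widely separated scales and promotes one arm at each scale. The oracle for each promoted instance can ignore all coarser scales, while a single algorithm has to pay for every scale. Our lower bound is built on this idea. Sharper constants for few unrelated arms are studied in arXiv:2612.46213. Degenne (2023) obtains a price linear in the number of arms for a different task, deciding whether all means exceed a threshold.

The covering program that we use is the change-of-measure bound of Komiyama et al. (2022) and Degenne (2023). Komiyama et al. propose tracking its solution. The exponent that they prove attainable is a different one, defined by a limit of multi-stage games.

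For linear bandits, Yang and Tan (2022) obtain an exponent of order $1/(H_{2,\mathrm{lin}}\log d)$. The quantity $H_{2,\mathrm{lin}}$ depends only on the gaps and can exceed $1/\Gamma^*$ by an arbitrary factor. The Peace algorithm of Katz-Samuels et al. (2020) does use the geometry. Under a separation assumption on the arms, its guarantee gives $P=O(\log d\cdot\min\{d,\log K\})$ for $K$ arms. The reduction of Balagopalan et al. (2026) needs no separation, but it loses a factor logarithmic in the budget and therefore does not bound $P$.

### 1.4. Contribution

Table 1 places our results next to the known ones. The quantity $D$ is defined in (4).

**Table 1.** The price of a fixed budget with Gaussian noise.

| Arm sets in $\mathbb R^d$ | Price | Reference |
|---|---|---|
| Standard basis | $\Theta(\log d)$ | Audibert et al. (2010), Degenne (2023), Goldberger (2026) |
| $K$ well-separated arms | $O(\log d\cdot\min\{d,\log K\})$ | Katz-Samuels et al. (2020) |
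| Worst case | between $d-1$ and $d$ | Theorem 2 |
| Every arm set | $D+O\big(1+\sqrt{D\log(D+2)}\big)$ | Theorem 3 |
| Worst case with $K$ arms and separation $2^{-\beta}$ | $\Theta(\log d+\min\{d,K-d,\beta\})$ | Theorem 4 |

Theorem 2 shows that the separation assumption behind the guarantee for Peace cannot be dropped. Theorem 4 shows that, for well-separated arms, the factor $\min\{d,\log K\}$ can be. Theorem 3 also covers transductive problems, such as top-$m$ and combinatorial identification.

**Organization.** Section 2 defines the oracle and the covering program. Section 3 constructs arm sets with price close to $d$. Section 4 gives an algorithm that matches the covering bound, and Section 5 evaluates that bound when the arms are few or separated. Section 6 treats generalized linear bandits, and Section 7 discusses what remains open.

## 2. Preliminaries

Let $\mathcal X$ be a set of $K$ arms spanning $\mathbb R^d$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. After at most $T$ pulls, the algorithm recommends an element of a finite set $\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|\ge2$. The algorithm may depend on $T$. Ordinary linear BAI is the case $\mathcal Z=\mathcal X$, which we assume in Sections 3 and 5.

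Let $\Theta$ be the set of $\theta$ for which $\langle z,\theta\rangle$ has a unique maximizer $z(\theta)$ in $\mathcal Z$. Suprema over instances range over $\Theta$. The *cell* and the *rivals* of $\theta\in\Theta$ are
$$\mathcal C(\theta):=\{\lambda\in\Theta:z(\lambda)=z(\theta)\},\qquad \mathrm{Riv}(\theta):=\Theta\setminus\mathcal C(\theta).$$
Each cell is an open convex cone. For weights $u\in\mathbb R_+^{\mathcal X}$, write
$$|u|:=\sum_xu_x,\qquad \|v\|_u^2:=\sum_xu_x\langle x,v\rangle^2,\qquad \|y\|_{u,*}:=\sup\{\langle y,v\rangle:\|v\|_u\le1\}.$$
A *design* is a weight vector with $|u|=1$. By the Kiefer–Wolfowitz theorem there is a design $g$ such that $\|x\|_{g,*}^2\le d$ for every arm. Hence
$$\|v\|_u^2\le d\,|u|\,\|v\|_g^2\qquad\text{for all }u\text{ and }v.\tag{1}$$

### 2.1. The Static Oracle

Suppose that we sample in fixed proportions $w$ whose support spans $\mathbb R^d$, and recommend the best answer under the least-squares estimate. Gaussian tail estimates give the error exponent $\frac12\inf_{\xi\notin\mathcal C(\theta)}\|\xi-\theta\|_w^2$. The oracle exponent is therefore
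$$\Gamma^*(\theta)=\tfrac12r(\theta)^2,\qquad\text{where}\qquad r(\theta):=\max_{|w|=1}\ \inf_{\xi\notin\mathcal C(\theta)}\|\xi-\theta\|_w\in(0,\infty).$$
The maximum is attained by upper semicontinuity. Let $w^*(\theta)$ be a maximizer. By definition,
$$\|\xi-\theta\|_{w^*(\theta)}<r(\theta)\quad\Longrightarrow\quad\xi\in\mathcal C(\theta).\tag{2}$$
Conversely, if $\{\xi:\|\xi-\theta\|_u<\rho\}\subseteq\mathcal C(\theta)$, then $r(\theta)^2\ge\rho^2/|u|$. Applying (2) to $\xi=\theta-\rho v$, with $\rho<r(\theta)$ and $\|v\|_{w^*(\theta)}\le1$, gives
$$\langle z(\theta)-z,\theta\rangle\ \ge\ r(\theta)\,\|z(\theta)-z\|_{w^*(\theta),*}\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

### 2.2. The Covering Bound

Define
$$D(\theta):=\min\big\{|u|:\ \|\lambda-\theta\|_u\ge r(\lambda)\ \text{ for all }\lambda\in\mathrm{Riv}(\theta)\big\},\qquad D:=\sup_{\theta\in\Theta}D(\theta).\tag{4}$$
After squaring, the constraints are linear in $u$. The value $D(\theta)$ is the sampling effort needed to reject every rival at that rival's own oracle rate, when the data look like $\theta$. By (1) and (2), the weights $u=dg$ are feasible. So the minimum exists and $D\le d$.

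**Theorem 1** (after Komiyama et al. 2022 and Degenne 2023). *For every $\mathcal X$ and $\mathcal Z$, we have $D\le P\le d$.*

Those papers treat unrelated arms. The argument carries over, and we include it in the Appendix.

## 3. A Price Linear in the Dimension

Let $e_1,\dots,e_d$ be the standard basis. For $1\le m\le d-1$ and $L\ge2$, define
$$\mathcal X_{m,L}:=\{e_1,\dots,e_d\}\cup\{x_1,\dots,x_m\},\qquad x_j:=e_d+\delta_je_j,\qquad\delta_j:=L^{-2(m+1-j)}.$$
For $m=1$ this is essentially the standard example of Soare et al. (2014), a basis together with one near-duplicate arm.

**Theorem 2.** *The arm set $\mathcal X_{m,L}$ satisfies*
$$P\ \ge\ D\ \ge\ c_L\,m,\qquad c_L:=\frac{(1-1/L)^2}{(1+1/L)^2(1+4/L^2)}.$$
*Here $c_2=1/18$, and $c_L\to1$ as $L\to\infty$. In particular, for $d\ge2$ the supremum of $P$ over arm sets in $\mathbb R^d$ lies in $[d-1,d]$. The same holds for arm sets with $2d-1$ arms.*

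**Proof.** As in Goldberger (2026), we use one baseline with separated scales and one rival for each scale. With unrelated arms, the oracle for the $j$th rival must still sample the $j-1$ finer arms. That rival then contributes only about $1/j$ to the lower bound. Here the factors $\delta_i$ suppress the finer coordinates as well. The oracle can spend almost everything on coordinate $j$, so each rival contributes almost $1$.

Step 1 defines the instances, Step 2 bounds their oracle rates, and Step 3 adds up the constraints in (4).

**Step 1: Instance construction.** Let $B:=3\sqrt d\,L^{3m+1}$ and
$$\theta_i:=\begin{cases}-L^{2i},&i\le m,\\0,&m<i<d,\\B,&i=d.\end{cases}$$
The unique best arm under $\theta$ is $e_d$. For $j\le m$, obtain $\lambda^j$ from $\theta$ by replacing coordinate $j$ with $t_j:=L^{2j+1}$. Thus
$$\lambda^j-\theta=(1+1/L)\,t_j\,e_j.\tag{5}$$

**Step 2: The oracle needs only one coordinate.** Fix $j$ and let $\rho:=(1-1/L)t_j$. Let $u$ put weight $L^{-2|i-j|}$ on $e_i$ for $i\le m$, weight $1/(dL^2)$ on $e_i$ for $i>m$, and no weight elsewhere. Then
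$$|u|\le1+\frac2{L^2-1}+\frac1{L^2}\le1+\frac4{L^2}.$$
Take $\xi=\lambda^j+v$ with $\|v\|_u<\rho$. We have $|v_i|<\rho L^{|i-j|}$ for $i\le m$, and $|v_i|<\rho L\sqrt d$ for $i>m$. In particular, $|v_i|<B/3$ for every $i$. It follows that:

- $\xi_j>t_j-\rho=t_j/L>0$.
- For $i<j$, $\ \delta_i\xi_i<\delta_jL^{-2(j-i)}\rho L^{j-i}\le\delta_jt_j/L<\delta_j\xi_j$.
- For $j<i\le m$, $\ \xi_i<-L^{2i}+L^{i+j+1}\le0$.
- For $i<d$, $\ \xi_i<t_j+B/3\le2B/3<\xi_d$.

The mean of $x_i$ under $\xi$ is $\xi_d+\delta_i\xi_i$. By the first three facts, $x_j$ beats $e_d$ and every other $x_i$. By the fourth, $e_d$ beats the remaining arms. So $x_j$ is the unique best arm for every such $\xi$. Hence $\lambda^j\in\mathrm{Riv}(\theta)$ and
$$r(\lambda^j)^2\ \ge\ \frac{(1-1/L)^2\,t_j^2}{1+4/L^2}.\tag{6}$$

**Step 3: Add the constraints.** Let $u'$ be feasible for $D(\theta)$. By (5) and (6), $\|e_j\|_{u'}^2\ge c_L$ for each $j\le m$. Every arm $x$ satisfies $\sum_{j\le m}\langle x,e_j\rangle^2\le1$. Therefore
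$$|u'|\ \ge\ \sum_{j\le m}\|e_j\|_{u'}^2\ \ge\ c_Lm.$$
Theorem 1 gives $P\ge D\ge c_Lm$. For the last claim, take $m=d-1$, let $L\to\infty$, and use $P\le d$. ∎

The constraints in (4) are unchanged when the baseline and its rivals are multiplied by the same positive constant. Restricting attention to bounded means therefore does not lower this bound.

## 4. The Price of Every Arm Set

The covering bound considers only data that look like a single instance throughout the experiment. An algorithm must also cope with data that point to one instance early and to another later. We show that this affects only a lower-order term.

**Theorem 3.** *Fix $\mathcal X$, $\mathcal Z$ and $M\ge2$, and set*
$$S:=D+3M,\qquad\tau:=1+\frac{24+3\log_2M}{M},\qquad U:=1+\tau S,\qquad N:=\lceil\tau dSM\rceil.$$
*For every $T>K(N+1)$ and every $\theta\in\Theta$, Algorithm 1 satisfies*
$$p_{\theta,T}\le\exp\left(-\left(\sqrt{\frac{(T-K(N+1))\,\Gamma^*(\theta)}{U}}-\sqrt{\frac{d(N+1)}2}\right)_+^2\right).\tag{7}$$
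*Consequently, for a universal constant $C$,*
$$D\ \le\ P\ \le\ D+C\sqrt{(D+2)\log(D+2)}.$$

The algorithm rests on two consequences of the convexity of cells, both proved in the Appendix. The first is a counterpart to Theorem 2: any *single* scale can be covered with total weight $2$.

**Lemma 1.** *For every $\theta\in\Theta$ and $s\ge0$, there is a design $w^s(\theta)$ such that $\|\lambda-\theta\|^2_{w^s(\theta)}\ge s^2/2$ for all $\lambda\in\mathrm{Riv}(\theta)$ with $r(\lambda)>s$.*

The second says that the oracle design for $\theta$ also detects much easier instances with the same answer.

**Lemma 2.** *If $\lambda\in\mathcal C(\theta)$, then $r(\lambda)\le r(\theta)+\|\lambda-\theta\|_{w^*(\theta)}$.*

Let $c(\theta)$ be feasible for (4) with $|c(\theta)|\le D$. Set
$$h:=\tau/N,\qquad n:=\frac{T-K(N+1)}{U}.$$
To *run a batch with weights $u$* means to pull each arm $x$ exactly $\lfloor nu_x\rfloor+1$ times and compute the least-squares estimate from those pulls alone.

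**Algorithm 1.**

1. Run a batch with weights $g$, obtaining $\hat\theta_0$. Let $Q_0(\lambda):=\|\hat\theta_0-\lambda\|_g^2$.
2. For $k=1,\dots,N$, let $\bar\theta_{k-1}$ be the minimizer of $Q_{k-1}$ over $\mathbb R^d$, and let $\ell_{k-1}$ be the minimum value. Set
$$u_k:=c(\bar\theta_{k-1})+M\,w^*(\bar\theta_{k-1})+2M\,w^{\sqrt{\ell_{k-1}}}(\bar\theta_{k-1}).$$
Run a batch with weights $hu_k$, obtaining $\hat\theta_k$. Let
$$Q_k(\lambda):=Q_{k-1}(\lambda)+h\|\hat\theta_k-\lambda\|_{u_k}^2.$$
3. Call $\lambda\in\Theta$ *plausible* if $Q_N(\lambda)<r(\lambda)^2$. If a plausible $\lambda$ exists, recommend $z(\lambda)$. Otherwise recommend any answer.

Lemma A.1 shows that $\bar\theta_k\in\Theta$ almost surely. The three components of $u_k$ are chosen from nonempty compact sets with Borel graphs, so the choices can be made measurably.

The first component of $u_k$ tracks the covering program, as Komiyama et al. (2022) suggest. The second tracks the oracle, as is done at fixed confidence (Garivier and Kaufmann 2016). The third uses the residual $\ell_{k-1}$, which measures how much the batches disagree with each other. It adds samples at the scale where that disagreement could hide a rival.

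**Proof of Theorem 3.** The main claim is deterministic: whatever the batch estimates are, all plausible instances have the same answer. Step 1 charges the algorithm's forecast errors to the residual. Steps 2 and 3 show that two plausible instances with different answers could survive only fewer than $N$ batches. Step 4 bounds the probability that the true instance is not plausible.

Throughout, $|u_k|\le S$ and $h\le1/(dSM)\le1/M$. We also write $\ell_N:=\min Q_N$.

**Step 1: Forecast errors increase the residual.** Let $f_k:=\|\hat\theta_k-\bar\theta_{k-1}\|_{u_k}$. The function $Q_{k-1}$ is quadratic, and its quadratic part dominates $\|\cdot\|_g^2$. By (1), for every $\xi$,
$$Q_{k-1}(\xi)\ \ge\ \ell_{k-1}+\|\xi-\bar\theta_{k-1}\|_g^2\ \ge\ \ell_{k-1}+Mh\|\xi-\bar\theta_{k-1}\|_{u_k}^2.$$
The triangle and Cauchy–Schwarz inequalities give
$$f_k^2\le(1+1/M)\big(M\|\xi-\bar\theta_{k-1}\|_{u_k}^2+\|\hat\theta_k-\xi\|_{u_k}^2\big).$$
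Combining the two displays at $\xi=\arg\min Q_k$ and using $M\ge2$, we obtain
$$hf_k^2\le\tfrac32(\ell_k-\ell_{k-1}).\tag{8}$$

Suppose now that $\lambda$ and $\lambda'$ are plausible and $z(\lambda)\ne z(\lambda')$. Label them so that $r:=r(\lambda)\ge r(\lambda')$. Put $a_k:=\|\hat\theta_k-\lambda\|_{u_k}$ and $a_k':=\|\hat\theta_k-\lambda'\|_{u_k}$. Plausibility and (8) give
$$0=\ell_0\le\dots\le\ell_N<r^2,\qquad\sum_kha_k^2<r^2,\qquad\sum_kh(a_k')^2<r^2,\qquad\sum_khf_k^2<\tfrac32r^2.\tag{9}$$
Let $I$ be the set of $k\in\{1,\dots,N\}$ with $z(\bar\theta_{k-1})=z(\lambda)$, and let $J$ be its complement.

**Step 2: Batches in which the estimate agrees with $\lambda$.** Let $k\in I$, and write $\bar\theta=\bar\theta_{k-1}$ and $w^*=w^*(\bar\theta)$. Since $\lambda'\notin\mathcal C(\bar\theta)$, (2) gives $r(\bar\theta)\le\|\lambda'-\bar\theta\|_{w^*}$. By Lemma 2,
$$r\le\|\lambda'-\bar\theta\|_{w^*}+\|\lambda-\bar\theta\|_{w^*}.$$
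Because $u_k\ge Mw^*$, this implies $\sqrt M\,r\le a_k+a_k'+2f_k$. Minkowski's inequality and (9) give $\sqrt{Mh|I|}\le2+\sqrt6$. Therefore
$$h|I|\le\frac{20}M.\tag{10}$$

**Step 3: Batches in which $\lambda$ is a rival.** Let $k\in J$. Then $\lambda\in\mathrm{Riv}(\bar\theta_{k-1})$ and $r>\sqrt{\ell_{k-1}}$. Define $q_k:=\ell_k+r^2/M^2$. Applying (4) to the first component of $u_k$ and Lemma 1 to the third gives
$$(a_k+f_k)^2\ \ge\ \|\lambda-\bar\theta_{k-1}\|_{u_k}^2\ \ge\ r^2+M\ell_{k-1}\ =\ (1-1/M)r^2+Mq_{k-1}.$$
By Cauchy–Schwarz,
$$1\le\frac{a_k^2}{(1-1/M)r^2}+\frac{f_k^2}{Mq_{k-1}}.$$
We deduce that
$$h\ \le\ \frac{ha_k^2}{(1-1/M)r^2}+\frac3{2M}\log_2\frac{q_k}{q_{k-1}}.\tag{11}$$
If $q_k\le2q_{k-1}$, this follows from the previous display, (8), and the inequality $y\le\log_2(1+y)$ on $[0,1]$. If $q_k>2q_{k-1}$, it follows from $h\le1/M$.

The sequence $q_k$ is nondecreasing, and $q_N/q_0\le M^2+1\le2M^2$. Summing (11) over $J$ and using (9),
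$$h|J|\ \le\ \frac M{M-1}+\frac3{2M}\log_2(2M^2)\ \le\ 1+\frac{3.5+3\log_2M}M.$$
Adding (10) gives $hN<\tau$, which contradicts $h=\tau/N$. So all plausible instances have the same answer.

**Step 4: Conclude.** The number of pulls is at most $n(1+NhS)+K(N+1)=T$.

Let $\theta$ be the true instance and let $G_k$ be the Gram matrix of batch $k$. It is invertible because every arm is pulled. Given the past, $(\hat\theta_k-\theta)^\top G_k(\hat\theta_k-\theta)$ has the $\chi^2_d$ distribution. The sum $W$ of these $N+1$ terms is therefore $\chi^2_{d(N+1)}$. Since the pull counts were rounded up, $nQ_N(\theta)\le W$.

An error can occur only if $\theta$ is not plausible, and then $W\ge nr(\theta)^2=2n\Gamma^*(\theta)$. Gaussian concentration of the Euclidean norm gives
$$\mathbb P(\chi_\nu^2\ge y)\le\exp\big(-\tfrac12(\sqrt y-\sqrt\nu)_+^2\big),$$
which proves (7). Letting $T\to\infty$ yields
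$$P\le U=1+D+3M+(24+3\log_2M)(3+D/M).$$
Choose $M=2\sqrt{(D+2)\log(D+2)}$ to obtain the stated upper bound. The lower bound is Theorem 1. ∎

## 5. Few Arms or Separated Arms

Each unit of price in Theorem 2 uses one extra arm and a few extra bits of precision. We now show that both are necessary. Define the separation of an arm set by
$$\mathrm{sep}(\mathcal X):=\min_{x\ne x'}\ \max\big\{\langle x-x',\theta\rangle:\ |\langle y,\theta\rangle|\le1\text{ for all }y\in\mathcal X\big\}.$$
It does not depend on the choice of coordinates. If all features are multiples of $2^{-\beta}$ in $[-1,1]$, then taking $\theta=\pm e_i$ shows that $\mathrm{sep}(\mathcal X)\ge2^{-\beta}$.

**Theorem 4.** *Let $K\ge d\ge3$ and $\beta\ge0$ be integers. Over arm sets that span $\mathbb R^d$, have at most $K$ arms, and have separation at least $2^{-\beta}$,*
$$\sup_{\mathcal X}P\ =\ \Theta\big(\log d+\min\{d,\,K-d,\,\beta\}\big),$$
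*with universal constants. The lower bound is attained by arm sets whose features are multiples of $2^{-\beta}$ in $[0,1]$.*

For example, every spanning $\mathcal X\subseteq\{0,1\}^d$ has price $O(\log d)$, however many arms it contains.

**Proof.** Step 1 builds a feasible point of (4) with one design for each scale, and Step 2 counts the scales. Grouping nested sets of arms by a design value is an idea from Peace (Katz-Samuels et al. 2020). Step 3 gives the lower bound.

**Step 1: One design for each scale.** Fix $\theta\in\Theta$ and list the arms as $y_1,y_2,\dots$ in nonincreasing order of their means. For $k\ge2$, let
$$\rho_k:=\min_{|w|=1}\ \max_{i,j\le k}\|y_i-y_j\|_{w,*}^2.$$
Group the indices $k$ by the integer $\lceil\log_2\rho_k\rceil$. For each group, take a design attaining $\rho_k$ at the largest index $k$ in the group. Let $u$ be $8$ times the sum of these designs.

Let $\lambda\in\mathrm{Riv}(\theta)$ have best arm $y_k$, so $k\ge2$. By the definition of $\rho_k$ and the triangle inequality, some $i<k$ satisfies $\|y_k-y_i\|_{w^*(\lambda),*}\ge\sqrt{\rho_k}/2$. Also $\langle y_k-y_i,\theta\rangle\le0$. If $w$ is the design of the group containing $k$, then (3) gives
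$$\frac{\sqrt{\rho_k}}2\,r(\lambda)\ \le\ \langle y_k-y_i,\lambda-\theta\rangle\ \le\ \sqrt{2\rho_k}\,\|\lambda-\theta\|_w.$$
Thus $8\|\lambda-\theta\|_w^2\ge r(\lambda)^2$, and $u$ is feasible. So $D(\theta)$ is at most $8$ times the number of groups.

**Step 2: Count the groups.** The design $g$ shows that $\rho_k\le4d$. Hence at most $\log_2d+4$ groups have a nonnegative label.

If $|\langle y,v\rangle|\le1$ for all arms $y$, then $\|v\|_w\le1$ for every design $w$. Therefore $\rho_k\ge\mathrm{sep}(\mathcal X)^2\ge4^{-\beta}$, and at most $2\beta$ groups have a negative label.

For a second bound on the negative labels, choose $d$ arms with the largest absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, every arm has coordinates in $[-1,1]$ in this basis. Taking $v$ to be a coordinate functional shows that any two basis arms are at $\|\cdot\|_{w,*}$-distance at least $1$, for every design $w$. So $\rho_k<1$ is possible only if $\{y_1,\dots,y_k\}$ contains at most one basis arm, which forces $2\le k\le K-d+1$. Hence at most $K-d$ groups have a negative label, and
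$$D\le8\big(\log_2d+4+\min\{K-d,\,2\beta\}\big).$$
Theorem 3 gives $P=O(D+1)$, and Theorem 1 gives $P\le d$. Together these prove the upper bound.

**Step 3: The lower bound.** The standard basis belongs to the class. It has $P>1+\frac18\log d$ by Goldberger (2026, Theorem 2). That theorem concerns consistent algorithms, and an inconsistent algorithm has exponent zero on some instance.

Let $m:=\min\{d-1,K-d,\lfloor\beta/2\rfloor\}$. If $m\ge1$, then $\mathcal X_{m,2}$ has $d+m\le K$ arms, and its features are multiples of $2^{-2m}$ in $[0,1]$. So it also belongs to the class, and it has $P\ge m/18$ by Theorem 2. Since $m\ge\frac12\min\{d,K-d,\beta\}-1$, the larger of the two bounds has the stated order. ∎

## 6. Extension to Generalized Linear Bandits

Let $\{\nu_\eta\}$ be a one-parameter natural exponential family whose parameter ranges over an open interval $\mathcal H\ni0$. Assume that its log-partition function $\psi$ is $C^2$ with $\psi''>0$. Arm $x$ now returns a draw from $\nu_{\langle x,\theta\rangle}$, where $\theta$ lies in the open convex set $\Omega:=\{\theta:\langle x,\theta\rangle\in\mathcal H\text{ for all }x\in\mathcal X\}$. Logistic and Poisson bandits are examples. Define
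$$\mathrm{KL}_w(\xi,\theta):=\sum_xw_x\,\mathrm{KL}\big(\nu_{\langle x,\xi\rangle}\,\|\,\nu_{\langle x,\theta\rangle}\big),\qquad\Gamma_\nu^*(\theta):=\sup_{|w|=1}\ \inf_{\xi\in\Omega\setminus\mathcal C(\theta)}\mathrm{KL}_w(\xi,\theta).$$
Let $P_\nu$ be the price with respect to $\Gamma_\nu^*$, over instances in $\Omega\cap\Theta$.

**Theorem 5.** *For every such family and every $\mathcal X$ and $\mathcal Z$, we have $P_\nu\ge D$, where $D$ is the Gaussian quantity (4). In particular, the supremum of $P_\nu$ over arm sets in $\mathbb R^d$ is at least $d-1$.*

**Proof.** We use the localization of Goldberger (2026, Section 4), shrinking all instances until the divergence is nearly quadratic. Let $v_0:=\psi''(0)$. By Taylor's theorem, $\mathrm{KL}(\nu_\eta\|\nu_{\eta'})=\frac12\psi''(\tilde\eta)(\eta-\eta')^2$ for some $\tilde\eta$ between $\eta$ and $\eta'$. Hence, uniformly over designs and over $\xi,\xi'$ of norm $O(\varepsilon)$,
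$$\mathrm{KL}_w(\xi,\xi')=(1+o(1))\,\frac{v_0}2\,\|\xi-\xi'\|_w^2\qquad\text{as }\varepsilon\to0.\tag{12}$$

**Step 1: The oracle rate.** Fix $\lambda\in\Theta$ and $\alpha\in(0,1)$, and let $w:=(1-\alpha)w^*(\lambda)+\alpha g$. The ellipsoid
$$\big\{\xi:\|\xi-\varepsilon\lambda\|_w<\varepsilon\sqrt{1-\alpha}\;r(\lambda)\big\}$$
lies within $O(\varepsilon)$ of the origin. By (2), it is contained in the cone $\mathcal C(\lambda)$.

We have $\partial_\eta\mathrm{KL}(\nu_\eta\|\nu_{\eta'})=\psi''(\eta)(\eta-\eta')$, so $\mathrm{KL}_w(\cdot,\varepsilon\lambda)$ is nondecreasing along rays from $\varepsilon\lambda$. Its infimum outside the cell is therefore at least its infimum on the boundary of the ellipsoid. Applying (12) and then letting $\alpha\to0$ gives
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\Gamma_\nu^*(\varepsilon\lambda)\ \ge\ \frac{v_0}2\,r(\lambda)^2.\tag{13}$$

**Step 2: Change of measure.** Suppose that an algorithm has exponent at least $\Gamma_\nu^*/R$ on every instance, and fix $\theta\in\Theta$. For small $\varepsilon$, apply the change of measure in the proof of Theorem 1 at the baseline $\varepsilon\theta$. It gives a design $w_\varepsilon$ such that
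$$\mathrm{KL}_{w_\varepsilon}(\varepsilon\theta,\varepsilon\lambda)\ge\Gamma_\nu^*(\varepsilon\lambda)/R\qquad\text{for all }\lambda\in\mathrm{Riv}(\theta)\text{ with }\varepsilon\lambda\in\Omega.$$
Let $w$ be a limit point of $w_\varepsilon$ as $\varepsilon\to0$. By (12) and (13), $\|\lambda-\theta\|_w^2\ge r(\lambda)^2/R$ for each $\lambda\in\mathrm{Riv}(\theta)$. So $Rw$ is feasible for (4), and $R\ge D(\theta)$. The last claim follows from Theorem 2. ∎

## 7. Discussion

Fixed-confidence linear BAI is governed by the oracle rate $\Gamma^*(\theta)$. At a fixed budget, the best uniform guarantee relative to that rate is $\Gamma^*(\theta)/P$, and the covering program determines $P$ to first order. Lemma 1 and Theorem 2 explain its size. One scale of difficulty costs a constant, and the costs of separated scales can add up.

The oracle rates in Theorem 2 span a range exponential in $d$. This is why a price linear in $d$ is consistent with the overhead of Balagopalan et al. (2026), which is logarithmic in the budget.

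Several questions remain. Algorithm 1 must solve (4), and we make no claim that this can be done in polynomial time. We do not know whether $P-D$ is bounded by a universal constant, or where in $[d-1,d]$ the worst case lies. For generalized linear bandits we have proved only the lower bound.

## Appendix A. Proofs

**Proof of Theorem 1.** Suppose that $E(\mathcal A,\lambda)\ge\Gamma^*(\lambda)/R$ for all $\lambda\in\Theta$, with $0<R<\infty$. Fix $\theta\in\Theta$. Then $p_{\theta,T}\to0$. We may assume that the algorithm uses all $T$ pulls. Let $w_T$ be its expected sampling proportions under $\theta$, and pass to a subsequence along which $w_T\to w$.

Let $\lambda\in\mathrm{Riv}(\theta)$. The event that $z(\theta)$ is recommended has probability $1-p_{\theta,T}$ under $\theta$, and at most $p_{\lambda,T}$ under $\lambda$. The chain rule and the data-processing inequality for relative entropy give
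$$\frac T2\|\lambda-\theta\|_{w_T}^2\ \ge\ (1-p_{\theta,T})\log\frac1{p_{\lambda,T}}-\log2.$$
Dividing by $T$ and taking the limit gives $\|\lambda-\theta\|_w^2\ge r(\lambda)^2/R$. So $Rw$ is feasible for (4), and $R\ge D(\theta)$. This proves $P\ge D$.

For the upper bound, sample in the fixed proportions $g$. By (1) and (2), every $\xi\notin\mathcal C(\theta)$ satisfies
$$\|\xi-\theta\|_g^2\ge\|\xi-\theta\|_{w^*(\theta)}^2/d\ge r(\theta)^2/d.$$
The exponent of this design is thus at least $\Gamma^*(\theta)/d$. ∎

**Proof of Lemma 1.** Let $\Lambda:=\{\lambda\in\mathrm{Riv}(\theta):r(\lambda)>s\}$. We first show that for all $\lambda,\lambda'\in\Lambda$, possibly equal,
$$\|\lambda-\theta\|_{w^*(\lambda')}^2+\|\lambda'-\theta\|_{w^*(\lambda)}^2\ \ge\ s^2.\tag{14}$$
Suppose not. Then both terms are below $s^2$, and (2) gives
$$\lambda\pm(\lambda'-\theta)\in\mathcal C(\lambda),\qquad\lambda'\pm(\lambda-\theta)\in\mathcal C(\lambda').$$
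The two points with a plus sign coincide, so $\mathcal C(\lambda)=\mathcal C(\lambda')$. The two points with a minus sign have midpoint $\theta$, so $\theta\in\mathcal C(\lambda)$ by convexity. This contradicts $\lambda\in\mathrm{Riv}(\theta)$ and proves (14).

Let $F\subseteq\Lambda$ be finite and let $\pi$ be a probability distribution on $F$. Take $w:=\sum_{\lambda'}\pi(\lambda')w^*(\lambda')$. By symmetry and (14),
$$\sum_\lambda\pi(\lambda)\|\lambda-\theta\|_w^2=\sum_{\lambda,\lambda'}\pi(\lambda)\pi(\lambda')\|\lambda-\theta\|_{w^*(\lambda')}^2\ \ge\ \frac{s^2}2.$$
The left side is bilinear in $(\pi,w)$. By the minimax theorem, a single design satisfies $\|\lambda-\theta\|_w^2\ge s^2/2$ for all $\lambda\in F$. Each of these constraints defines a closed subset of the compact simplex. By the finite intersection property, some design satisfies them for all $\lambda\in\Lambda$. ∎

**Proof of Lemma 2.** Let $\delta:=\|\lambda-\theta\|_{w^*(\theta)}$, and take any $t>0$ with $t\delta<r(\theta)$. By (2), the point $\xi:=\theta-t(\lambda-\theta)$ lies in $\mathcal C(\theta)$. So does $\lambda+v$ whenever $\|v\|_{w^*(\lambda)}<r(\lambda)$. By convexity, for every such $v$,
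$$\frac{\xi+t(\lambda+v)}{1+t}=\theta+\frac t{1+t}\,v\ \in\ \mathcal C(\theta).$$
Hence $r(\theta)\ge\frac t{1+t}r(\lambda)$, that is, $r(\lambda)\le r(\theta)+r(\theta)/t$. Let $t$ increase to $r(\theta)/\delta$, or to infinity if $\delta=0$. ∎

### A.1. Auxiliary Lemma

**Lemma A.1.** *In Algorithm 1, almost surely $\bar\theta_k\in\Theta$ for every $k$.*

**Proof.** We show by induction that, almost surely, $\langle z-z',\bar\theta_k\rangle\ne0$ for all distinct $z,z'\in\mathcal Z$. This holds for $k=0$ because $\bar\theta_0=\hat\theta_0$ is a nondegenerate Gaussian vector.

For $k\ge1$, the normal equations give $\bar\theta_k=\bar\theta_{k-1}+B_k(\hat\theta_k-\bar\theta_{k-1})$, where the matrix $B_k$ is determined by the past. Given the past, $\hat\theta_k$ is a nondegenerate Gaussian vector. So $\langle z-z',\bar\theta_k\rangle$ either equals $\langle z-z',\bar\theta_{k-1}\rangle$ or has a density. In both cases it is almost surely nonzero. ∎
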